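# A topological obstruction to square local regularization matrices for iterated Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Square regularization matrices with small stencils are convenient in Tikhonov-type methods. We ask when they can make iterated Tikhonov regularization order optimal on the Sobolev class of order $s>0$, for every system matrix and uniformly in the grid size. The images have $c$ channels and live on a periodic $d$-dimensional grid. The stencil may change arbitrarily from pixel to pixel, and it may have tails with a summable moment of order $s$.

Such matrices exist exactly when $s$ is an even integer, or $s$ is an odd integer and $c$ is divisible by a number $a_d$. For complex matrices, $a_d=2^{\lfloor d/2\rfloor}$. For real matrices, $a_d=1,2,4,8,8$ when $d=1,\dots,5$. The real case is settled in all dimensions except $d\equiv6,7\pmod 8$, where our necessary and sufficient divisibility conditions differ by a factor of two. In particular, no first-order matrices of this kind exist for planar gray-scale or three-channel images. A nonlocal square matrix with six nonzero entries per row does give order optimality for these images.

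KEY WORDS: Ill-posed problem; Iterated Tikhonov regularization; Regularization matrix; Spectral equivalence; Topological obstruction

## 1. INTRODUCTION

Suppose that an image $\hat x$ is to be recovered from data $b^\delta$ with $\|A\hat x-b^\delta\|\le\delta$, where $A$ is ill-conditioned or rank deficient. Buccini, Donatelli, and Reichel [1] analyze the iteration

$$x_0=0,\qquad x_{k+1}=x_k+(A^*A+\alpha_kL^*L)^{-1}A^*r_k,\qquad r_k=b^\delta-Ax_k, \tag{1}$$

for a regularization matrix $L$ with $\mathcal N(A)\cap\mathcal N(L)=\{0\}$. It is stopped at the first $k$ with $\|r_k\|\le\tau\delta$, where $\tau>1$. We call the resulting iterate $x^\delta$. They observe that both the quality of $x^\delta$ and its component in $\mathcal N(A)$ depend on $L$.

Their analysis is carried out for square $L$. A matrix with more rows than columns is first replaced by its triangular QR factor, which in general has no small stencil. Square matrices also simplify the transformation to standard form and the use of Arnoldi-type methods, and much work has gone into their design [2, 3].

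For image restoration, [1] uses two square matrices with small stencils: the periodic Laplacian and

$$L_1=D\otimes I+I\otimes D, \tag{2}$$

where $D$ is the periodic forward difference. The Laplacian measures second derivatives equally well in all directions. The matrix $L_1$ hardly detects slowly varying waves along one diagonal. The discrete gradient has no such defect, but it has twice as many rows as columns. This raises the question of whether a better choice of stencils, possibly a different one at each pixel, can repair (2).

We answer this question for all orders $s>0$ and any number $c$ of channels. For even $s$, a power of the Laplacian does what is needed. For noninteger $s$, no local matrices make (1) order optimal for all $A$ uniformly in the grid size. For odd $s$, square local matrices with this property exist exactly when there are $d$ anticommuting Hermitian involutions of size $c$ over the field in use. For real matrices, the necessity of this last condition is proved when $d\not\equiv6,7\pmod8$. The precise statement is Theorem 6.

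The closest earlier result is the theorem of Nielsen and Ninomiya [4, 5] in lattice field theory. It shows that the zeros of a translation-invariant local Dirac operator have total degree zero. Its proof uses the symbol of the operator, and the matrices considered here have none. We construct a symbol from an arbitrary local family with bounded distortion. We then show that this symbol is square and that its degree vanishes. We know of no earlier theorem that does so without translation invariance.

The question is also related to factorized preconditioners for the Laplacian. Modified incomplete Cholesky factors are local and give condition number $O(n)$ on an $n\times n$ grid [6]. The factors of Kyng et al. [7] give a bounded condition number with linearly many entries, but they are not local.

Several tools are borrowed. Our local matrices are Wilson's lattice Dirac operators [8], and the use of a reflection as a Clifford generator is familiar in quantum mechanics [9]. The fiber operators of Section 3.2 come from stochastic homogenization [10], and the trace calculus comes from the theory of disordered topological insulators [11]. The divisibility conditions rest on Adams' computation [12], which was applied to spaces of nonsingular matrices in [13].

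Section 2 relates the accuracy of (1) to a spectral quantity. Section 3 contains the constructions and the classification. Examples are given in Section 4, and Section 5 concludes.

## 2. THE DISTORTION OF A REGULARIZATION MATRIX

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. An image is a map $x:\mathbb Z_n^d\to\mathbb F^c$, where $n\ge3$, and $\|\cdot\|$ is the Euclidean norm. Write $(S^vx)(u)=x(u+v)$, and let $S_j$ be the unit shift in direction $j$. Put

$$D_j=S_j-I,\qquad \Delta=\sum_{j=1}^dD_j^*D_j,\qquad G=\Delta^{s/2}.$$

The symbol of $\Delta$ is $\lambda(\xi)^2=\sum_j|e^{i\xi_j}-1|^2$. For $s=1$, $\|Gx\|$ is the norm of the discrete gradient.

All regularization matrices below have the constant images as their null space. They are scaled so that the maximum of $\|Lx\|/\|Gx\|$ over nonconstant $x$ equals one. The *distortion* $\kappa(L)$ is the least $\kappa$ such that

$$\kappa^{-1}\|Gx\|\le\|Lx\|\le\|Gx\|\qquad\text{for all }x. \tag{3}$$

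Define

$$\mu(\delta,\rho)=\sup\{\|z\|:\ \|Az\|\le\delta,\ \|Gz\|\le\rho\}.$$

Both $z$ and $-z$ are compatible with zero data. Hence every method has worst-case error at least $\mu(\delta,\rho)$ on the class $\|G\hat x\|\le\rho$.

Fix $\tau>1$ and $\alpha_k=\alpha_0q^k$, with $\alpha_0>0$ and $0<q\le1$. The *loss* of $L$ is

$$\mathcal E(L)=\sup\frac{\|x^\delta-\hat x\|}{\mu(\delta,\rho)}.$$

The supremum is over all $A$ with $\mathcal N(A)\cap\mathcal N(L)=\{0\}$, all $\delta,\rho>0$ with $\delta^2\le\alpha_0\rho^2$, and all $\hat x,b^\delta$ with $\|G\hat x\|\le\rho$ and $\|A\hat x-b^\delta\|\le\delta$. Order optimality, uniformly in the grid size, means that the loss stays bounded as $n$ grows.

The next result combines the usual monotonicity argument [14] with the error of a projection in a wrong inner product [15].

**Proposition 1.** *There is a constant $C$, depending only on $\tau$ and $q$, such that*

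$$\tfrac12\kappa(L)\le\mathcal E(L)\le C\kappa(L).$$

*Proof.* Put $\kappa=\kappa(L)$ and $e_k=\hat x-x_k$. By (1),

$$\alpha_kL^*L(x_{k+1}-x_k)=A^*r_{k+1}. \tag{4}$$

Therefore

$$\|Le_{k+1}\|^2-\|Le_k\|^2\le-\frac2{\alpha_k}\operatorname{Re}\langle Ae_{k+1},r_{k+1}\rangle\le-\frac2{\alpha_k}\|r_{k+1}\|\,(\|r_{k+1}\|-\delta).$$

A step that does not end the iteration lowers $\|Le_k\|^2$ by at least $2\tau(\tau-1)\delta^2/\alpha_k$. Since $\|Le_0\|\le\rho$, the iteration ends, and $\delta^2/\alpha_k\le\rho^2/(2\tau(\tau-1))$ for each such step.

The last step raises $\|Le_k\|^2$ by at most $\delta^2/(2\alpha_k)$. This is at most $\rho^2/2$ if $k=0$, and at most $\rho^2/(4q\tau(\tau-1))$ otherwise. Thus $\|G(\hat x-x^\delta)\|\le C\kappa\rho$. Since also $\|A(\hat x-x^\delta)\|\le(1+\tau)\delta$, the upper bound follows.

For the lower bound, choose extremal generalized singular vectors $v_1,v_2$ of the pair $\{L,G\}$. Thus the $Gv_i$ are orthonormal, the $Lv_i$ are orthogonal, $\|Lv_1\|=1$, and $\|Lv_2\|=1/\kappa$. Put $z=v_1+\kappa v_2$, and let $A$ be the orthogonal projector onto $z^\perp$. Take $\hat x=v_1$, $\rho=1$, and $b^\delta=A\hat x$.

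By (4), $\langle Lx^\delta,Lz\rangle=0$. The stopping rule gives $x^\delta-\hat x=tz+O(\delta)$ for some scalar $t$, so $1+2t=O(\delta)$. As $\delta\to0$, the error tends to $\|z\|/2$, whereas

$$\mu(\delta,1)\to\frac{\|z\|}{\|Gz\|}=\frac{\|z\|}{\sqrt{1+\kappa^2}}.\qquad\square$$

The loss in this example occurs in the component in $\mathcal N(A)$, the component whose size is tabulated in [1].

## 3. SQUARE REGULARIZATION MATRICES WITH LOCAL STENCILS

A square matrix acting on images can be written as

$$(Lx)(u)=\sum_{v\in(-n/2,n/2]^d}L(u,v)\,x(u+v),\qquad L(u,v)\in\mathbb F^{c\times c}.$$

A family $\{L_n\}$, indexed by an infinite set of grid sizes, is called *local* if there is a function $w$ on $\mathbb Z^d$ such that

$$\|L_n(u,v)\|\le w(v)\ \text{ for all }n,u,v,\qquad\sum_vw(v)(1+|v|)^s<\infty. \tag{5}$$

Every family with a bounded stencil radius is local, because (3) bounds the entries. No regularity in $u$ is assumed.

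### 3.1. Constructions

Let $a_d$ be the smallest size of Hermitian matrices $\Gamma_1,\dots,\Gamma_d$ over $\mathbb F$ with

$$\Gamma_j^2=I,\qquad\Gamma_i\Gamma_j=-\Gamma_j\Gamma_i\quad(i\ne j).$$

Such matrices of size $c$ exist exactly when $a_d$ divides $c$. For $\mathbb F=\mathbb C$, $a_d=2^{\lfloor d/2\rfloor}$. For $\mathbb F=\mathbb R$,

$$a_1,\dots,a_8=1,\,2,\,4,\,8,\,8,\,16,\,16,\,16,\qquad a_{d+8}=16a_d;$$

see [16, Chapter I]. Put $K_j=(S_j-S_j^{-1})/2$, and let $J_j$ be the permutation matrix of the reflection $u_j\mapsto-u_j$.

**Proposition 2.** *Let either $Z_j=\Gamma_jK_j$, provided that $a_d\mid c$, or $Z_j=J_1\cdots J_{j-1}K_j$, with $c$ arbitrary. Then*

$$L=Z_1+\dots+Z_d-\tfrac12\Delta \tag{6}$$

*satisfies $\Delta\le L^*L\le d\Delta$. For odd $s$, the matrix $L\Delta^{(s-1)/2}$ has, after scaling, distortion at most $\sqrt d$.*

*Proof.* In both cases the $Z_j$ are skew-Hermitian, anticommute with each other, commute with $\Delta$, and satisfy $Z_j^2=K_j^2$. In the second case this follows from $J_jK_j=-K_jJ_j$. Hence $L^*L=-\sum_jK_j^2+\Delta^2/4$.

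With $y_j=1-\cos\xi_j\in[0,2]$, the symbol of $L^*L$ is

$$\sum_j(2y_j-y_j^2)+\Big(\sum_jy_j\Big)^2=2\sum_jy_j+2\sum_{i<j}y_iy_j.$$

The symbol of $\Delta$ is $2\sum_jy_j$, and $0\le y_iy_j\le y_i+y_j$. $\square$

The first choice gives a local family. The second is sparse but not local when $d\ge2$.

### 3.2. Passage to a stationary operator

In Sections 3.2–3.4 we assume that a local family satisfies (3) with a fixed $\kappa$. Real operators are extended to complex vectors, which preserves (3).

Let $\Omega$ be the set of arrays $\omega(u,v)\in\mathbb F^{c\times c}$, $u,v\in\mathbb Z^d$, with $\|\omega(u,v)\|\le w(v)$ and such that

$$(L_\omega x)(u)=\sum_v\omega(u,v)x(u+v)$$

satisfies (3) on $\ell^2(\mathbb Z^d;\mathbb C^c)$. It suffices to test (3) on finitely supported $x$. For such $x$, the norm $\|L_\omega x\|$ is continuous under entrywise convergence of $\omega$, because $w$ is summable. Thus $\Omega$ is compact.

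The set $\Omega$ is also nonempty. Indeed, extend $L_n(u,v)$ periodically in $u$ and by zero in $v$, and take an entrywise limit along a subsequence. For finitely supported $x$, the wrap-around terms tend to zero by (5), and the values of $\|Gx\|^2$ on the tori are convergent Riemann sums. So the limit satisfies (3).

The shifts $(\sigma_y\omega)(u,v)=\omega(u+y,v)$ act continuously on $\Omega$. We fix an ergodic invariant probability measure, which exists by the Krylov–Bogolyubov theorem, and write $\mathbb E$ for its expectation.

Let $\mathcal M$ be the algebra of measurable, essentially bounded families $X=(X_\omega)$ of operators on $\ell^2(\mathbb Z^d;\mathbb C^c)$ with $X_{\sigma_y\omega}=S^yX_\omega S^{-y}$. Let $\operatorname{Tr}X$ be the expected trace of the diagonal block of $X_\omega$ at the origin. This is a faithful trace on $\mathcal M$: we have $\operatorname{Tr}XX'=\operatorname{Tr}X'X$, and $\operatorname{Tr}X>0$ for $0\ne X\ge0$; see [11].

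Let $\mathcal A\subset\mathcal M$ be the norm closure of the operators of finite range,

$$(X_\omega x)(u)=\sum_{|v|\le r}X_v(\sigma_u\omega)x(u+v).$$

We also use rectangular block matrices over $\mathcal A$ and $\mathcal M$. A bounded function on the torus $\mathbb T^d=[-\pi,\pi)^d$ is identified with its Fourier multiplier. Continuous multipliers belong to $\mathcal A$.

Put $\mathcal H=L^2(\Omega;\mathbb C^c)=\mathbb C^c\oplus\mathcal H_0$, where $\mathcal H_0$ consists of the functions with mean zero. Let $E:\mathbb C^c\to\mathcal H$ be the embedding of the constants. For $X$ of finite range and $\xi\in\mathbb T^d$, define the *fiber*

$$X[\xi]f=\sum_ve^{iv\cdot\xi}X_v\,(f\circ\sigma_v),\qquad f\in\mathcal H.$$

We need three properties of fibers.

(F1) We have $\|X[\xi]\|\le\|X\|$. To see this, apply $X_\omega$ to $e^{iu\cdot\xi}f(\sigma_u\omega)$ restricted to a large cube, take the expected squared norm, and divide by the volume. Hence $X\mapsto X[\xi]$ extends to a $*$-homomorphism on $\mathcal A$. In particular, it preserves inverses and operator inequalities.

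(F2) Let $\Pi$ be the joint spectral measure on $\mathbb T^d$ of the unitary operators $f\mapsto f\circ\sigma_v$. By ergodicity, $\Pi(\{0\})$ is the projector onto the constants. For a continuous multiplier $\phi$,

$$\phi[\xi]=\int\phi(\theta+\xi)\,d\Pi(\theta).$$

Suppose that continuous multipliers $\phi_t$ are uniformly bounded and that $\phi_t(\theta+t\eta)$ converges for every $\theta$ as $t\searrow0$. Then $\phi_t[t\eta]$ and its adjoint converge strongly, by dominated convergence.

(F3) If $X\in\mathcal A$ and $\chi$ is a bounded scalar multiplier, then

$$\operatorname{Tr}(X\chi)=(2\pi)^{-d}\int_{\mathbb T^d}\chi(\xi)\operatorname{tr}\big(E^*X[\xi]E\big)\,d\xi.$$

This is immediate for finite range and extends by continuity.

Let $\nabla^m$ be the column of all products $D_{j_1}\cdots D_{j_m}$, so that $(\nabla^m)^*\nabla^m=\Delta^m$.

**Proposition 3.** *The order $s$ is an integer. Moreover, there are an integer $m\equiv s\pmod2$ with $2m>d$, a number $\beta>0$, and a finite-range operator $B$ with coefficients in $\mathbb F$, such that the square operator $L=B\nabla^m$ satisfies*

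$$L^*L\ge\beta^2\Delta^m. \tag{7}$$

*Proof.* Let $\tilde L=(L_\omega)\in\mathcal A$. By (F1), for each constant vector $e$,

$$\kappa^{-1}\lambda(\xi)^s|e|\le\|\tilde L[\xi]e\|\le\lambda(\xi)^s|e|.$$

Taylor's formula, (5), and dominated convergence give, uniformly in $\omega$,

$$\tilde L[\xi]e=\sum_{0\le j\le s}\frac1{j!}\sum_v(iv\cdot\xi)^j\,\omega(0,v)e+o(|\xi|^s).$$

The upper bound forces the terms with $j<s$ to vanish almost surely. The lower bound then requires a term with $j=s$. So $s$ is an integer. By stationarity, almost every $L_\omega$ annihilates the polynomials of degree less than $s$.

Telescoping along a lattice path writes $S^v-I$ as a sum of $|v|_1$ terms $\pm S^{v'}D_j$ with $|v'|_1\le|v|_1$. Apply the same identity to each $S^{v'}$, and repeat. After $s$ stages we obtain Newton's formula

$$S^v=\sum_{|\nu|<s}\binom v\nu D^\nu+b_v(S)\nabla^s.$$

Here $b_v$ is a row of real Laurent polynomials whose coefficients have absolute sum at most $|v|_1^s$. Since $\binom v\nu$ is a polynomial in $v$ of degree $|\nu|$, the first sum drops out of $\tilde L$. Thus

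$$\tilde L=\tilde B\nabla^s,\qquad(\tilde B_\omega y)(u)=\sum_v\omega(u,v)\,(b_v(S)y)(u).$$

By (5), this series converges in norm. Truncate it to an operator $B'$ of finite range with $\|\tilde B-B'\|\le1/(2\kappa)$. Then $\|B'\nabla^sx\|\ge\|\Delta^{s/2}x\|/(2\kappa)$.

Finally, take $L=B'\nabla^s\Delta^l$ and $m=s+2l$, with $l$ so large that $2m>d$. This operator has the stated form, because $D_j^*=-S_j^{-1}D_j$. $\square$

From now on, $L$, $B$, and $m$ are those of Proposition 3.

### 3.3. The limit symbol

The symbol of $\nabla^m$ and its leading part at the origin are

$$g(\xi)=(e^{i\xi_1}-1,\dots,e^{i\xi_d}-1)^{\otimes m}\otimes I_c,\qquad g_0(\eta)=(i\eta)^{\otimes m}\otimes I_c,$$

regarded as matrices of size $d^mc\times c$. For $0<t\le1$, introduce the multipliers

$$R=g/\lambda^m,\qquad\Lambda_t=(t^2+\lambda^2)^{m/2},\qquad R_t=g/\Lambda_t.$$

Put $B_0=B[0]$ and $R_0=\int_{\theta\ne0}R(\theta)\,d\Pi(\theta)$. The operator $R_0$ is an isometry on $\mathcal H_0$, and its values have mean zero. Let $T_0=B_0R_0:\mathcal H_0\to\mathcal H$, and define

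$$\mathcal K=(T_0\mathcal H_0)^\perp,\qquad\gamma(\eta)=P_{\mathcal K}B_0g_0(\eta):\mathbb C^c\to\mathcal K, \tag{8}$$

where $P_{\mathcal K}$ is the orthogonal projector onto $\mathcal K$. The map $\gamma$ is a homogeneous polynomial of degree $m$ in $\eta\in\mathbb R^d$.

All operator limits below are strong limits of uniformly bounded operators together with their adjoints. They may therefore be multiplied. Write $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$. By (F2), for $e\in\mathbb C^c$ and $f\in\mathcal H_0$,

$$R_t[t\eta](e+f)\to\langle\eta\rangle^{-m}g_0(\eta)e+R_0f\qquad(t\searrow0). \tag{9}$$

Also, $B[t\eta]\to B_0$ in norm.

**Proposition 4.** *The space $\mathcal K$ has dimension $c$, and $\gamma(\eta)$ is invertible for $\eta\ne0$. If $\mathbb F=\mathbb R$, then $i^{-m}\gamma(\eta)$ is real in a suitable orthonormal basis of $\mathcal K$.*

*Proof.* Fix a unit vector $\eta$, and define $T_\eta:\mathcal H\to\mathcal H$ by

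$$T_\eta(e+f)=B_0g_0(\eta)e+T_0f.$$

We show that $T_\eta$ is bijective.

By (7), $(BR_t)^*BR_t\ge\beta^2R_t^*R_t$. Take the fiber at $t\eta$, use (9), and rescale $e$. This gives

$$\|T_\eta(e+f)\|^2\ge\beta^2(|e|^2+\|f\|^2).$$

In particular, $T_\eta$ is injective and $T_0\mathcal H_0$ is closed.

Surjectivity is a consequence of squareness. The operator $T=BR\in\mathcal M$ is square and satisfies $L=T\Delta^{m/2}$. Since $\Delta^{m/2}$ has dense range in $\ell^2$, (7) gives $T^*T\ge\beta^2I$. Hence $U=T(T^*T)^{-1/2}$ is an isometry, and

$$\operatorname{Tr}(I-UU^*)=\operatorname{Tr}(I-U^*U)=0.$$

The trace is faithful, so $U$ is unitary. Consequently,

$$BRR^*B^*=TT^*=U(T^*T)U^*\ge\beta^2I.$$

The symbol $RR^*$ takes orthogonal projectors as values, but it may be discontinuous at the origin. To pass to fibers, we majorize it. Choose a continuous, compactly supported $\zeta:[0,\infty)\to[0,1]$ that equals one near zero, and put

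$$N_t=\big(1-\zeta(\lambda/t^2)\big)RR^*+\zeta(\lambda/t^2)I.$$

This symbol is continuous, and $N_t\ge RR^*$. By (F1),

$$B[t\eta]\,N_t[t\eta]\,B[t\eta]^*\ge\beta^2I.$$

For $\theta\ne0$, we have $N_t(\theta+t\eta)\to R(\theta)R(\theta)^*$. Since $\lambda(t\eta)/t^2\to\infty$, we also have $N_t(t\eta)\to g_0(\eta)g_0(\eta)^*$. Therefore (F2) yields $T_\eta T_\eta^*\ge\beta^2I$, and $T_\eta$ is onto.

The bijection $T_\eta$ maps $\mathcal H_0$ onto $\mathcal K^\perp$. It therefore induces a bijection from $\mathbb C^c$ onto $\mathcal K$, and this bijection is $\gamma(\eta)$.

Finally, $L[0]=T_0\lambda^m[0]$, and $\lambda^m[0]$ has dense range in $\mathcal H_0$. Thus $\mathcal K=\mathcal N(L[0]^*)$. If $\mathbb F=\mathbb R$, this space has a real orthonormal basis, and the last assertion follows from (8). $\square$

We henceforth regard $\gamma$ as a $c\times c$ matrix polynomial.

### 3.4. The degree of the limit symbol

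Proposition 4 shows that a square elliptic differential operator of order $m$ exists on $c$ channels. The next result expresses an additional restriction imposed by the grid.

**Proposition 5.** *If $d=2p$ is even, then*

$$\int_{|\eta|=1}\operatorname{tr}\,(\gamma^{-1}\mathrm d\gamma)^{d-1}=0. \tag{10}$$

*Proof.* We derive a trace identity on the lattice and then pass to low frequencies.

*Step 1: a trace identity.* Let $\partial_j$ multiply the coefficient $X_v$ of an operator by $iv_j$. These commuting derivations generate conjugation by $e^{-iu\cdot\xi}$. The elements of $\mathcal A$ that are smooth under this conjugation form an algebra. It contains the operators of finite range and is closed under inversion. On this algebra, $\operatorname{Tr}\partial_jX=0$.

We use differential forms with coefficients in this algebra, with $\mathrm d=\sum_j\mathrm d\xi_j\,\partial_j$. A form of degree $d$ is identified with its coefficient. For a one-form $\Theta$ and $0\le z\le1$, put $F_z=z\,\mathrm d\Theta+z^2\Theta^2$. The identity $\mathrm dF_z=z[F_z,\Theta]$ and cyclicity of the trace give the Chern–Simons formula

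$$\operatorname{Tr}F_1^p=p\int_0^1\operatorname{Tr}\,\mathrm d\big(\Theta F_z^{p-1}\big)\,dz. \tag{11}$$

Its right-hand side is zero.

We apply this with

$$V=\begin{pmatrix}t^mI\\L\end{pmatrix},\qquad H=V^*V,\qquad P=VH^{-1}V^*,\qquad\Theta=H^{-1}V^*\mathrm dV.$$

Differentiation gives

$$F_1=H^{-1}\,\mathrm dV^*(I-P)\,\mathrm dV. \tag{12}$$

Put

$$W=V\Lambda_t^{-1},\qquad Y_j=t(\partial_jV)\Lambda_t^{-1},\qquad Y=\sum_jY_j\,\mathrm d\xi_j.$$

By (7), $W^*W$ and its inverse are bounded uniformly in $t$. Moreover, $P=W(W^*W)^{-1}W^*$. Conjugating (12) by $\Lambda_t$, we conclude from (11) that

$$\operatorname{Tr}\Phi_t=0,\qquad\Phi_t=\big((W^*W)^{-1}Y^*(I-P)Y\big)^p. \tag{13}$$

*Step 2: high frequencies.* Constants $C$ in this proof are independent of $t$ and of the radius $r\ge1$. Let $\chi$ be the indicator function of $|\xi|\le tr$, where $tr<\pi$.

The upper block of $Y_j$ is zero, and its lower block is

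$$t(\partial_jB)R_t+B\,\frac{t\,\partial_jg}{\Lambda_t}. \tag{14}$$

We have $\|\partial_jg\|\le m\lambda^{m-1}$ and $\lambda(\xi)\ge2|\xi|/\pi$. Hence

$$\|Y_j\|\le C,\qquad\|Y_j(I-\chi)\|\le C(t+1/r).$$

Only the lower right block $Q=I-LH^{-1}L^*\ge0$ of $I-P$ enters $\Phi_t$. Because $L$ is square,

$$\operatorname{Tr}Q=\operatorname{Tr}(I-H^{-1}L^*L)=\operatorname{Tr}(t^{2m}H^{-1}).$$

By (7) and $2m>d$,

$$\operatorname{Tr}Q\le C\int_{\mathbb T^d}\frac{t^{2m}}{t^{2m}+\beta^2\lambda(\xi)^{2m}}\,d\xi\le Ct^d.$$

Each of the finitely many products in $\Phi_t(I-\chi)$ ends with $Q$ followed by the lower block of some $Y_j(I-\chi)$. The remaining factors are uniformly bounded. The inequality $|\operatorname{Tr}(XQX')|\le\|X\|\|X'\|\operatorname{Tr}Q$ and (13) now give

$$|\operatorname{Tr}(\Phi_t\chi)|=|\operatorname{Tr}(\Phi_t(I-\chi))|\le C(t+1/r)\,t^d.$$

By (F3), with $\xi=t\eta$, this becomes

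$$\Big|\int_{|\eta|\le r}\operatorname{tr}\big(E^*\Phi_t[t\eta]E\big)\,d\eta\Big|\le C(t+1/r). \tag{15}$$

*Step 3: low frequencies.* Fix $\eta$ and let $t\searrow0$. By (F2), (9), and (14), the fibers of $W$ and $Y_j$ at $t\eta$ converge to

$$\begin{aligned}
W_\eta(e+f)&=\big(\langle\eta\rangle^{-m}e,\ \ \langle\eta\rangle^{-m}B_0g_0(\eta)e+T_0f\big),\\
Y_{j,\eta}(e+f)&=\big(0,\ \ \langle\eta\rangle^{-m}B_0\,\partial_jg_0(\eta)e\big).
\end{aligned}$$

The inverses of $(W^*W)[t\eta]$ are uniformly bounded, so they converge strongly to $(W_\eta^*W_\eta)^{-1}$. Hence $P[t\eta]$ converges to the orthogonal projector $P_\eta$ onto the range of $W_\eta$. By (8), this range is the orthogonal sum

$$\{(e,\gamma(\eta)e):e\in\mathbb C^c\}\ \oplus\ (\{0\}\times\mathcal K^\perp).$$

It follows that

$$Y_{i,\eta}^*(I-P_\eta)Y_{j,\eta}=\langle\eta\rangle^{-2m}\,E\,\partial_i\gamma^*(I+\gamma\gamma^*)^{-1}\partial_j\gamma\,E^*.$$

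Also,

$$\min_{f\in\mathcal H_0}\|W_\eta(e+f)\|^2=\langle\eta\rangle^{-2m}\big(|e|^2+|\gamma e|^2\big).$$

The Schur complement formula therefore yields

$$E^*(W_\eta^*W_\eta)^{-1}E=\langle\eta\rangle^{2m}(I+\gamma^*\gamma)^{-1}.$$

Multiplying these expressions shows that the integrand in (15) converges to the coefficient of $\operatorname{tr}F_\gamma^p$, where

$$F_\gamma=(I+\gamma^*\gamma)^{-1}\,\mathrm d\gamma^*\,(I+\gamma\gamma^*)^{-1}\,\mathrm d\gamma.$$

The integrand is uniformly bounded. Thus

$$\Big|\int_{|\eta|\le r}\operatorname{tr}F_\gamma^p\Big|\le C/r. \tag{16}$$

*Step 4: the boundary term.* The calculation behind (12) shows that $F_\gamma=\mathrm d\Theta_\gamma+\Theta_\gamma^2$, where $\Theta_\gamma=(I+\gamma^*\gamma)^{-1}\gamma^*\mathrm d\gamma$. Formula (11) also holds for ordinary matrix-valued forms, with $\operatorname{tr}$ in place of $\operatorname{Tr}$. Stokes' theorem then turns the integral in (16) into an integral over $|\eta|=r$.

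Pull this integral back to the unit sphere. By homogeneity, $\Theta_\gamma$ becomes $(r^{-2m}I+\gamma^*\gamma)^{-1}\gamma^*\mathrm d\gamma$. By Proposition 4, this form converges in $C^1$ to $\vartheta=\gamma^{-1}\mathrm d\gamma$ as $r\to\infty$. Since $\mathrm d\vartheta=-\vartheta^2$, the integral in (16) tends to

$$p\int_0^1(z^2-z)^{p-1}dz\ \int_{|\eta|=1}\operatorname{tr}\vartheta^{d-1}.$$

The first integral is nonzero, so (16) implies (10). $\square$

### 3.5. The classification

We use two classical results.

(T1) Let $\ell$ be the canonical line bundle over the real projective space $\mathbb RP^k$, complexified if $\mathbb F=\mathbb C$. If the sum of $c$ copies of $\ell$ is stably trivial, then $c$ is divisible by $2^{\lfloor k/2\rfloor}$ for $\mathbb F=\mathbb C$, and by $2^{\varphi(k)}$ for $\mathbb F=\mathbb R$. Here $\varphi(k)$ counts the integers $1\le j\le k$ with $j\equiv0,1,2,4\pmod8$. See [12, Theorems 7.3 and 7.4].

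(T2) For even $d$ and large $N$, the group $\pi_{d-1}(GL_N(\mathbb C))$ is infinite cyclic, and the integral in (10) is a nonzero constant times the corresponding integer. If $4\mid d$, the inclusion of $GL_N(\mathbb R)$ in $GL_N(\mathbb C)$ is injective on $\pi_{d-1}$ for large $N$. See [17, 18].

**Theorem 6 (Classification).** *Let $s>0$ and $c,d\ge1$. If $\mathbb F=\mathbb R$, assume that $d\not\equiv6,7\pmod8$. The following statements are equivalent.*

*(a) There is a local family of square regularization matrices with $\sup_n\mathcal E(L_n)<\infty$.*

*(b) There is a local family of square regularization matrices with $\sup_n\kappa(L_n)<\infty$.*

*(c) Either $s$ is an even integer, or $s$ is an odd integer and $a_d$ divides $c$.*

*If (c) holds, there is a translation-invariant family, defined for all $n\ge3$, with bounded stencil radius and $\kappa(L_n)\le\sqrt d$. If (c) fails, then $\kappa(L_n)\to\infty$ and $\mathcal E(L_n)\to\infty$ for every local family.*

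*For $\mathbb F=\mathbb R$ and $d\equiv6,7\pmod8$, statements (a) and (b) are still equivalent and follow from (c). They imply (c) with $a_d/2$ in place of $a_d$.*

*Proof.* Proposition 1 gives the equivalence of (a) and (b). If (c) holds, take $\Delta^{s/2}$ for even $s$, and use the first construction of Proposition 2 for odd $s$.

Assume (b). By Proposition 3, $s$ is an integer. Suppose that it is odd. Then $m$ is odd, and by Proposition 4 the restriction of $\tilde\gamma=i^{-m}\gamma$ to the unit sphere is a continuous map into $GL_c(\mathbb F)$ with $\tilde\gamma(-\eta)=-\tilde\gamma(\eta)$.

The sum of $c$ copies of $\ell$ over $\mathbb RP^{d-1}$ consists of the pairs $(\eta,e)$ with $|\eta|=1$ and $e\in\mathbb F^c$, modulo $(\eta,e)\sim(-\eta,-e)$. The map $(\eta,e)\mapsto\tilde\gamma(\eta)e$ respects this identification and trivializes the bundle.

Apply (T1) with $k=d-1$. It gives $a_d\mid c$ if $\mathbb F=\mathbb C$ and $d$ is odd, and also if $\mathbb F=\mathbb R$ and $d\equiv1,2,3,5\pmod8$. For $\mathbb F=\mathbb R$ and $d\equiv6,7\pmod8$, it gives divisibility by $a_d/2$.

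The remaining cases are $\mathbb F=\mathbb C$ with $d$ even, and $\mathbb F=\mathbb R$ with $4\mid d$. By Proposition 5 and (T2), the map $\tilde\gamma\oplus I_N$ is null-homotopic in $GL_{c+N}(\mathbb F)$ for large $N$. It therefore extends from the equator to the upper hemisphere of the unit sphere in $\mathbb R^{d+1}$.

The space $\mathbb RP^d$ is this hemisphere with antipodal points of the equator identified. The extension trivializes the sum of $c$ copies of $\ell$ and $N$ trivial line bundles over $\mathbb RP^d$. Now (T1) with $k=d$ gives $a_d\mid c$.

Finally, every infinite subfamily of a local family is local. If (c) fails, no subsequence of the distortions is bounded, so they tend to infinity. By Proposition 1, so do the losses. $\square$

**Remark 7.** The decay exponent in (5) is sharp. A uniform bound $O((1+|v|)^{-d-s-\varepsilon})$ on the entries implies (5) for every $\varepsilon>0$. On the other hand, $G$ itself is square and has distortion one for all $s,c,d$, and its entries are $O((1+|v|)^{-d-s})$ uniformly in $n$. This last bound follows by a dyadic decomposition from $|\partial^\nu\lambda^s|\le C_\nu|\xi|^{s-|\nu|}$, followed by periodization.

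## 4. EXAMPLES

We take $s=1$ and omit the scaling of $L$, which does not affect its distortion. All values are obtained analytically.

**Gray-scale images.** Let $d=2$ and $c=1$. The matrix $L_1$ in (2) has symbol $e^{i\xi_1}+e^{i\xi_2}-2$. Put $\theta=2\pi/n$. The modulus of this symbol, divided by $\lambda(\xi)$, equals $\sqrt2$ at $(\theta,\theta)$ and $\sqrt2\sin(\pi/n)$ at $(\theta,-\theta)$. Hence

$$\kappa(L_1)\ge\frac1{\sin(\pi/n)}\ge\frac n\pi.$$

For the $512\times512$ grid used in [1], this exceeds $162$. By Theorem 6, no local family has bounded distortion.

A small nonlocal change removes the defect. Let $K=(D-D^*)/2$ be the central difference, and let $J$ be the reflection on $\mathbb Z_n$. Then

$$L_1=D\otimes I+I\otimes K-\tfrac12\,I\otimes D^*D.$$

Replacing one identity factor by $J$ gives

$$L_J=D\otimes I+J\otimes K-\tfrac12\,I\otimes D^*D.$$

This is the second matrix of Proposition 2. It is square, has at most six nonzero entries per row, and satisfies $\kappa(L_J)\le\sqrt2$. The discrete Fourier transform diagonalizes $L_J^*L_J$. For periodic deblurring, a step of (1) therefore costs the same with $L_J$ as with $L_1$.

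**Color images.** For real planar images, a square local family with bounded loss exists exactly when $c$ is even. For $c=2$, one may use (6) with

$$\Gamma_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\Gamma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

For three channels there is no such family, however the channels are coupled. Applying $L_J$ to each channel still gives distortion at most $\sqrt2$.

**Complex images.** Let $\mathbb F=\mathbb C$, $d=2$, and $c=1$. In the continuum, the Cauchy–Riemann operator is square and has the same $L^2$ energy as the gradient. Its symbol has degree $\pm1$, which Proposition 5 excludes. No complex-linear local family has bounded distortion. A real-linear one does, since the real and imaginary parts form two real channels.

**Volumes.** For real images with $d=3$, the number of channels must be a multiple of four. For $d=4$, as with time-dependent volumes, it must be a multiple of eight. Quaternion multiplication gives a square elliptic differential operator on four channels in this case, so the extra factor of two is due to the grid.

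## 5. CONCLUSIONS

The worst-case loss of iterated Tikhonov regularization is comparable to the distortion of the regularization matrix. On periodic grids, square local matrices of odd order can keep this loss bounded only when the number of channels satisfies a topological divisibility condition. In every case settled by Theorem 6, arbitrary variation of the stencil gives bounded loss only if a constant stencil already does. When the condition fails, reflections provide sparse square matrices of odd order with bounded loss.

The results have three limitations. The compactness argument gives no rate at which the loss must grow. The lower bound concerns the worst system matrix, and a particular blurring matrix may behave better. For real matrices in dimensions $d\equiv6,7\pmod8$, the case of odd order with $c$ an odd multiple of $a_d/2$ remains open.
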